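# SELF-CALIBRATING 3-LAYER NEURAL NETWORKS, AND OPEN SETS OF DIFFEOMORPHISMS WITHOUT TIME AVERAGES

Claude

*Autonomous unpublished manuscript*

## Abstract

Kreinovich and Sirisaengtaksin showed that 3-layer networks of imprecise hardware neurons approximate every continuous functional and every universal control strategy. Their design and its manufacturing accuracy depend on the task and on the desired precision. We show that a bounded device in a feedback loop can remove its own manufacturing errors, with no external clock or reference, provided that these errors are smooth and constant in time.

- There is a \(C^r\)-open set of maps of a cube, all of which carry out the computation of a given Turing machine forever. Hence one 3-layer network, with one manufacturing accuracy, serves for all functionals and all precisions.
- On every closed manifold of large dimension, for every large \(k\) including \(k=\infty\), there is an open set of \(C^k\) diffeomorphisms whose time averages diverge on an open set of initial states.

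The second result solves Takens' last problem for open sets of systems. It also refutes, in these dimensions, Palis' conjecture that systems described by finitely many physical measures are dense.

## 1. INTRODUCTION

### 1.1. Does a better controller require better hardware?

Kreinovich and Sirisaengtaksin (1993) asked for a universal neural controller made of neurons that can actually be manufactured. For each control method and each \(\varepsilon>0\), they found a design and a tolerance \(\delta\) such that every network built within that tolerance is \(\varepsilon\)-accurate.

When \(\varepsilon\) decreases, the device must be built again from better parts. We would prefer to build it once and let it run longer.

### 1.2. This seems to be impossible

With exact weights, recurrent networks simulate Turing machines (Siegelmann & Sontag, 1995). Small errors can be tolerated if the signals are unbounded (Graça et al., 2008). Bounded networks with noise, however, are finite automata (Maass & Orponen, 1998).

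A manufacturing error differs from noise because it stays the same. Even so, Moore (1998) conjectured that universal computation in finite dimensions is neither stable under perturbations nor generic. Cotler and Rezchikov (2024) proved, in their formalization, that structurally stable diffeomorphisms are not universal.

### 1.3. What we prove

We construct a bounded smooth system that measures and cancels its own errors. It thereby runs a more accurate version of itself, which runs a still more accurate version, and so on. Every nearby system does the same.

No outside help is needed, so the construction also applies to autonomous dynamics. There it produces behavior that was conjectured to be removable by an arbitrarily small perturbation.

### 1.4. The structure of the paper

Section 2 recalls hardware neurons. Section 3 states the main result. Section 4 applies it to controllers, and Section 5 to diffeomorphisms. All proofs are in Section 6.

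### 1.5. A remark about the proofs

Several ideas are borrowed.

- Hierarchical self-simulation is due to Gács (1986). Durand, Romashchenko and Shen (2012) used it with a varying scale.
- Sequences of operations that cancel their own fixed errors are known in quantum control (Khodjasteh & Viola, 2009; Bouland & Giurgică-Tiron, 2021). There the errors are matrices, and a reliable outside controller supplies the sequence. Here the errors are arbitrary smooth functions, and they affect the controller too.
- We use Prouhet's partitions (Wright, 1959) and the graph transform (Hirsch et al., 1977). Lemma 3 was suggested by Stein's integration by parts.

## 2. CLASSICAL SETTING: HARDWARE NEURONS

Fix an increasing \(C^\infty\) function \(\varphi:\mathbb R\to(0,1)\) with limits 0 and 1, such as the logistic function.

**Definition 1.** A *design* consists of a 3-layer network
\[
z\mapsto\Big(\sum_k\beta_{kl}\,\varphi\big(\textstyle\sum_iw_{ki}z_i+b_k\big)\Big)_l
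\]
and numbers \(X,\delta>0\). A *\(C^r\) implementation* changes every coefficient by at most \(\delta\). It also replaces each copy of \(\varphi\) by a function that is \(\delta\)-close to \(\varphi\) on \([-X,X]\), together with its first \(r\) derivatives.

**Comment.** Kreinovich and Sirisaengtaksin impose no condition on derivatives. In their model every neuron may be a staircase with finitely many values, so a fixed design in a feedback loop can guarantee no more than a finite automaton does. Some regularity of the errors is therefore necessary.

## 3. A BOUNDED SMOOTH SYSTEM CAN CORRECT ITS OWN ERRORS: MAIN RESULT

**Definition 2.** A *system* is a map \(F:Q\times\{0,1\}\to Q\), where \(Q\subset\mathbb R^d\) is a cube. Five disjoint intervals of values of the first coordinate serve as *signals*, called 0, 1, *next*, *rest* and *read*.

Given a sequence of input bits, the system runs by \(x(t+1)=F(x(t),u(t))\). Here \(u(t)\) is the current bit if \(x(t)\) signals *read*, and \(u(t)=0\) otherwise.

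List the other four signals in order of occurrence, merging equal neighbors. Each 0 or 1 in this list is *printed*, and each *next* advances the input by one bit.

Our Turing machines have one-way input and output and a binary work tape. They idle after halting.

**THEOREM 1.** *There are integers \(d_0\) and \(r\) with the following property. For every \(d\ge d_0\) and every Turing machine, there exist a \(C^\infty\) system \(F\) with values in the interior of \(Q\), a nonempty open set \(\Omega\subset Q\), and \(\delta>0\) such that every system \(\delta\)-close to \(F\) in \(C^r\), started anywhere in \(\Omega\), prints on every input exactly what the machine prints. The first \(T\) steps of the machine take \(2^{O(T)}\) steps of the system.*

**Comment.** For a machine that never reads, the system is autonomous. For a universal machine, the theorem refutes Moore's conjecture, understood as a statement about the persistence of computation under small smooth perturbations.

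We do not claim that nearby maps are conjugate. Nor do we address the conjecture of Cotler and Rezchikov, which uses a different definition of simulation.

## 4. ONE HARDWARE NETWORK SERVES FOR ALL FUNCTIONALS AND ALL CONTROL STRATEGIES

Let \(S\subset\mathbb R^n\times C(U_1)\times\dots\times C(U_m)\) be compact, where the \(U_j\) are compact metric spaces. Continuous maps \(J:S\to\mathbb R^p\) include the controls of distributed plants. They also include the universal control strategies, whose arguments are a plant, an objective and a state.

**THEOREM 2.** *There are one design and one nonempty open set \(\Omega\) with the following property. For all \(S\), \(J\) and \(\varepsilon>0\), there exist sample points, a positive location error, a rounding precision and a finite program such that every \(C^r\) implementation, placed in feedback, started in \(\Omega\), and given the program followed by the rounded samples of any \(\xi\in S\), prints a vector within \(\varepsilon\) of \(J(\xi)\).*

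Neither the program nor its user knows the manufacturing errors.

## 5. TIME AVERAGES CAN DIVERGE FOR AN OPEN SET OF DIFFEOMORPHISMS

An orbit of \(f\) has *historic behavior* if \(T^{-1}\sum_{t<T}\psi(f^t(x))\) diverges for some continuous \(\psi\).

Takens (2008) asked whether this can happen persistently on a set of positive volume. Kiriki and Soma (2017) obtained it for a dense subset of each Newhouse domain of surface diffeomorphisms, in finite smoothness. Berger and Biebler (2023) obtained locally dense examples in the smooth and analytic classes. To our knowledge, no open set of diffeomorphisms with this property was known.

Palis (2000) conjectured that, for a \(C^k\)-dense set of systems, the time averages of almost every orbit converge to one of finitely many physical measures.

**THEOREM 3.** *On every closed manifold of dimension greater than \(d_0\), and for every \(k\) with \(r+1\le k\le\infty\), there are a nonempty open set \(\mathcal U\) of \(C^k\) diffeomorphisms and nonempty open sets \(\Omega,\Omega'\) of states such that, for every \(f\in\mathcal U\):*

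*(a) every orbit starting in \(\Omega\) has historic behavior;*

*(b) no orbit goes from \(\Omega\) to \(\Omega'\), although every orbit starting in \(\Omega\) can be sent to \(\Omega'\) by one arbitrarily small jump.*

**Comment.** Part (a) refutes the above form of Palis' conjecture. Part (b) shows that the \(C^1\) connecting lemma for pseudo-orbits (Bonatti & Crovisier, 2004) fails in \(C^k\).

## 6. PROOFS

### 6.1. Outline and denotations

**1°. Outline.** We construct programs \(U(n)\) that act on a point of \(\mathbb R^d\). Each has a small parameter \(s\). Suppose that the instructions of \(U(n)\) have smooth errors of size \(s^K\). We show that \(U(n)\) then runs \(U(n^+)\), where \(n^+=\lfloor3n/2\rfloor\), with errors of size about \(s^{2K}\).

There are three steps. Section 6.3 makes equal instructions have equal errors. Section 6.4 cancels these common errors. Section 6.5 uses the corrected instructions to interpret \(U(n^+)\).

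**2°. Parameters.** The letter \(C\) denotes absolute constants, which do not depend on any parameter below. We take an integer \(K\) large compared with all of them, and put
\[
N=2K,\qquad d\ge d_0=100N,\qquad r=6N^2 .
\]
An integer \(b\ge2\) and a multiple \(M\) of \(6N\) will be chosen in 6.4. For large \(n\), put
\[
\tau=b^{-n},\qquad s=\tau^M,\qquad \sigma=s^{1/(3N)},\qquad \rho=\sigma^3 .
\]
Constants in \(O(\cdot)\), and small constants \(c\), may depend on everything except \(n\) and the errors. A quantity is *negligible* if it is \(O(s^{N-C})\). Note that \(\sigma^{r/2}=s^N\).

The *elementary fields* \(X_a\) are \(\partial_k\), \(x_i\partial_k\) and \(x_ix_j\partial_k\). Each involves at most three coordinates.

**3°. Flowcharts.** A *flowchart* is a finite directed graph with three kinds of vertices.

- A *gate* has one outgoing edge, which carries a flow \(\exp(tX)\) or the identity. An identity gate may have a *label* 0, 1, *next* or *rest*.
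- A *test* has two identity edges, selected by the sign of one coordinate.
- A *read* has two identity edges, selected by the input bit.

These maps are called *nominal*. Each edge has a domain, according to one of three formats. The constant \(\gamma>0\) is fixed in 6.3.

| Format | Flows | Domain | Part used by test edges |
|---|---|---|---|
| U | elementary, \(\lvert t\rvert\le1/100\) | \([-2,2]^d\) | \(\pm x_i\ge\gamma\) |
| V | elementary or \((x_1-x_1^3)\partial_1\); \(t=\pm s^{j/2}\), \(1\le j\le2N\) | \([-5,5]^d\) | \(\lvert x_1\mp1\rvert\le s\) |
| W | elementary, \(t=\pm s\) | \([-6,6]^d\) | \(\lvert x_1\mp1\rvert\le2s\) |

Longer flows are written as sequences of gates.

An *\(\varepsilon\)-realization* replaces the map of every edge by a map that is \(\varepsilon\)-close in \(C^r\) on its domain. On the thin test domains of formats V and W, we measure this distance after stretching \(x_1\mp1\) by \(1/s\).

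One realization *runs* another if the following holds. Each vertex \(q\) of the second has a corresponding vertex \(\hat q\) of the first, and an encoding \(D_q\) of states. For each edge \(e:q\to q'\) with realized map \(\tilde A\), and each \(x\) in its domain, the orbit of \((\hat q,D_qx)\) follows a path that depends only on \(e\) and reaches \((\hat q',D_{q'}\tilde Ax)\). This path contains the label of \(e\), if there is one, and no other label. It contains reads only if \(e\) is a read.

This relation is transitive and preserves input and output.

**4°. How errors accumulate.** Write a realized edge as \(A\circ(\mathrm{id}+E)\), with \(A\) nominal. Put \(P^*E=(DP)^{-1}(E\circ P)\).

Along a path, choose a reference coordinate \(y\), which by default is the initial state. The *frame* \(P_t\) is the nominal map from \(y\) to the state before edge \(t\). The *error of the path* is the vector field
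\[
Z=\sum_tP_t^*E_t .
\]
Call a diffeomorphism *tame* if it and its inverse have derivatives \(O(1)\) up to order \(r+2\).

**Lemma 1.** *Let \(s\le\lambda\le1\). Suppose that a path has at most \(s^{-C}\) edges and is followed nominally for all \(y\) within \(s^C\) of a given box. Suppose that each frame is a composition of at most \(C\) factors, each tame or diagonal affine. The diagonal entries have absolute values between \(s^C\) and \(O(1)\), except that those of the last factor may be \(O(1/\lambda)\).*

*Then there is \(C'\), depending only on \(C\), such that every \(\varepsilon\)-realization with \(\varepsilon\le s^{C'}\) follows the path from this box. It ends at \(P_{\rm end}(y+\tilde Z(y))\), where*
\[
|D^mZ|,\ |D^m\tilde Z|\le s^{-C'}\lambda^{-m}\varepsilon\quad(m\le r),\qquad|\tilde Z-Z|\le s^{-C'}\varepsilon^2 .
\]

*Proof.* The realized map is \(P_{\rm end}\) composed with the maps \(P_t^{-1}(\mathrm{id}+E_t)P_t\). Conjugate by one factor at a time. The last factor multiplies the \(m\)-th derivative of the error by \(O(s^{-C}\lambda^{-m})\). Each other diagonal factor costs \(O(s^{-C})\), and each tame factor costs \(O(1)\).

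Taylor's formula shows that the conjugated map is \(\mathrm{id}+P_t^*E_t\), up to \(\varepsilon^2\) times a bounded power of \(1/s\). In the coordinate \(y/\lambda\), the \(C^r\) distances of these maps from the identity have a small sum. Their composition is therefore within a constant times that sum from the identity. Its displacement is the sum of their displacements, up to a quadratic term. Induction along the path keeps the orbit in the required neighborhood. ∎

The exponent \(C'\) does not depend on \(r\). This is essential below.

### 6.2. Two lemmas on vector fields

Let \(\mathfrak W\) be the Lie algebra of polynomial vector fields with rational coefficients. The following facts are classical.

**Lemma 2.** *(a) For \(m\ge2\), the brackets of quadratic fields with homogeneous fields of degree \(m\) span the homogeneous fields of degree \(m+1\).*

*(b) As a module over itself, \(\mathfrak W\) is simple and has only scalar endomorphisms. Every derivation of \(\mathfrak W\) is inner.*

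*Proof.* (a) For \(i\ne k\),
\[
[x_ix_j\partial_j,x^\beta\partial_k]=(\beta_j-\delta_{jk})x_ix^\beta\partial_k ,
\]
and some \(j\) gives a nonzero coefficient. The remaining monomials come from
\[
[x_k^2\partial_i,x_ix_k^{m-1}\partial_k]=x_k^{m+1}\partial_k-2x_ix_k^m\partial_i .
\]

(b) Repeated differentiation shows that a nonzero ideal contains a nonzero constant field. Brackets with that field give all of \(\mathfrak W\). An endomorphism preserves the constant fields and commutes on them with all matrices. So it is scalar there, and hence everywhere.

Let \(D\) be a derivation. Since \(\partial_i(D\partial_j)=\partial_j(D\partial_i)\), we can subtract an inner derivation and obtain \(D\partial_i=0\). Then \(D\) sends \(\mathcal E=\sum x_i\partial_i\) to a constant field. Subtracting the bracket with a constant field gives \(D\mathcal E=0\).

Let \(X\) be homogeneous of degree \(m\ge1\), and suppose that \(D\) vanishes in lower degrees. Then \(DX\) is constant, and \([\mathcal E,X]=(m-1)X\) gives \(-DX=(m-1)DX\). Thus \(DX=0\). ∎

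The next lemma lets us execute a faulty subroutine "minus one times".

**Lemma 3.** *For either sign, there are \(O(1)\) maps*
\[
B_i(y)=\rho p_i+s\,O_i\,g_i(y)
\]
*such that every field \(Z\) on the ball of radius \(c\sigma^2\) with \(|D^mZ|\le s^{-C}\sigma^{-2m}\) for \(m\le r\) satisfies*
\[
\sum_iB_i^*Z=\pm Z+\text{negligible}\qquad\text{for }y=O(s).
\]
*The \(p_i\) are fixed rational points. Their first coordinates are distinct and can avoid any given finite set. The \(O_i\) are diagonal sign matrices of determinant 1. Each \(g_i\) is a composition of \(O(1)\) linear and quadratic elementary flows with times in \(\mathbb Q[\rho]\), the linear ones having times \(O(\rho)\).*

*Proof.* 1°. Let \(\mathcal O\) be the group of these sign matrices. Choose a finite rational set \(\Pi\), with distinct first coordinates in \((0,1)\), on which no nonzero polynomial of degree \(<r\) vanishes.

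By Prouhet's theorem, there are disjoint finite sets of integers \(I_O\), \(O\in\mathcal O\), whose power sums of each degree \(<r\) agree. They may all be shifted by the same integer. Attach the matrix \(O\) to every point of \(\Pi+I_O\mathbf e_1\). This defines the pairs \((p_i,O_i)\). Since \(\sum_{O\in\mathcal O}O=0\),
\[
\sum_iO_iZ(p_i)=0\quad\text{for every polynomial field }Z\text{ of degree}<r. \tag{1}
\]

2°. Work in the coordinate \(w=y/\rho\). We seek maps
\[
w\mapsto p_i+sO_i\big(w+sq_i(w)\big),
\]
where \(q_i\) has degree at most \(N\) and \(q_i(0)=0\). For a polynomial field \(Z\) of degree \(<r\), the sum of the pullbacks is
\[
s^{-1}\sum_i(I+sDq_i)^{-1}O_i\,Z\big(p_i+sO_i(w+sq_i)\big). \tag{2}
\]
By (1), this is analytic at \(s=0\), where it equals
\[
\sum_i\big(O_i\,DZ(p_i)\,O_iw-Dq_i(w)\,O_iZ(p_i)\big).
\]

We claim that \(Z\mapsto\sum Dq_i\,O_iZ(p_i)\) can be any rational linear operator into the fields of degree \(<N\). It suffices to obtain \(Z\mapsto\ell(Z_k)\Psi\), for a functional \(\ell\) and a field \(\Psi\).

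Choose \(\Phi\) with \(\partial_k\Phi=\Psi\) and \(\Phi(0)=0\). For each \(O\), write \(\ell\) as a combination of evaluations at the points attached to \(O\), with coefficients \(c_i\). Put \(q_i=c_i(O_i)_{kk}\Phi/|\mathcal O|\). The average of \(O_{kk}O\) over \(\mathcal O\) is the projection onto coordinate \(k\), which proves the claim.

We can now solve for the coefficients of \(q_i=\sum_{m<N}s^mq_i^{(m)}\), one power of \(s\) at a time. We require that (2) and \(\pm Z\) agree modulo \(s^N\) in all degrees \(<N\) in \(w\), for every \(Z\). At each stage the new unknowns enter through the surjective map just considered. For \(w=O(s/\rho)\), the terms of higher degree are \(O(s^{N-1})\).

For a general \(Z\), use its Taylor polynomial. On a ball of radius \(O(\rho)\), the remainder is \(O(s^{-C}\sigma^r)\), and a pullback multiplies it by \(O(1/s)\).

3°. In the coordinate \(y\), we need the \(N\)-jet of \(y+s\rho\,q_i(y/\rho)\). Because \(s=\rho^N\), this jet has coefficients in \(\mathbb Q[\rho]\) and equals the identity modulo \(\rho\).

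Conjugate linear and quadratic elementary fields by products of quadratic elementary flows with rational times. The rational span of the resulting jets is closed under brackets with quadratic fields. By Lemma 2(a), it contains all rational \(N\)-jets of fields vanishing at 0.

Hence, for every such jet \(X\) and every \(k\ge1\), a product of the permitted flows has jet \(\mathrm{id}+\rho^kX+O(\rho^{k+1})\). We match the required jet successively at orders \(k=1,\dots,N^2\). The remaining difference is negligible for \(y=O(s)\). ∎

### 6.3. First step: equal gates can be made to have equal errors

**Proposition 1.** *Let \(W\) be a flowchart of format W with \(O(ns^{-3/2})\) edges. There is a flowchart \(\hat W\) of format U such that every \(s^K\)-realization of \(\hat W\) runs a realization of \(W\) with the following properties, up to \(s^{2K-C}\) in \(C^r\):*

- *all identity edges are realized by the identity;*
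- *all gates \(\exp(\pm sX_a)\) are realized by \(\tilde G_a^{\pm1}\), where \(\tilde G_a=\exp(sX_a)\circ(\mathrm{id}+F_a)\).*

*Here \(F_a\) is a polynomial field of degree \(<2N\) with coefficients at most \(s^{K-C}\).*

*Proof.* **1°. Extrapolation and switches.** Let \(T_\alpha\) be translation by a vector \(\alpha\). Define signs \(e_l\) and an operator \(S_\alpha\) by
\[
\prod_{0\le i<r}(1-T_{2^i\alpha}^*)=\sum_{0\le l<2^r}e_lT_{l\alpha}^*=1-S_\alpha .
\]
Then \(S_\alpha Z\) uses only shifted values of \(Z\). It differs from \(Z\) by \(O(|\alpha|^r)\) times a bound on the \(r\)-th derivative in the direction of \(\alpha\).

A *switch* at scale \(\lambda\) distinguishes \(O(1)\) values of one coordinate. These values are fixed multiples of \(\lambda\) away from a given center, and each may be off by \(c\lambda\). The switch moves the coordinate affinely, so that all values lie in \([-1,1]\) and a gap lies at 0. It tests the sign, undoes the move, and repeats as needed. We take \(\gamma\) smaller than half of every margin in these tests.

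A *trap* is a switch that answers "no" at the center and "yes" at the offsets \(l\lambda\), \(1\le l<2^r\).

**2°. Routes.** We represent a state \(x\) of \(W\) by \(sx\). Each edge \(e:q\to q'\) gets a *route* from \(\hat q\) to \(\hat q'\).

If \(e\) is not a test edge, the route performs \(e\) and then makes a *tour*. In the new scale, a gate is an elementary flow for time \(\pm s^2\), \(\pm s\) or \(\pm1\). A labeled edge is repeated \(s^{-4}\) times; this will be used in Theorem 3.

For a test edge, the route multiplies the first coordinate by \(1/s\), tests it, subtracts \(\pm1\), makes a tour, and undoes the two moves.

In both cases, the reference coordinate \(y\) is the state at the start of the tour. Thus \(y=O(s)\).

The tour uses two subroutines private to \(e\), called the *chains* \(\kappa=\pm1\). They are nominally the identity and are defined in 4°. For each \(\kappa\) and each \(0\le l<2^r\), take a family from Lemma 3 with sign \(-\kappa e_l\). Choose all first coordinates of the points \(p_i\) distinct. For each member of each family, the tour does four things:

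1. It applies \(B=T_{l\sigma^2\mathbf e_2}B_i\).
2. It executes chain \(\kappa\).
3. It recognizes \(p_i\) by a switch on the first coordinate.
4. It undoes \(B\).

Outside the chains, cut each route into \(O(1)\) *links*. A link is an elementary flow, a change of sign of two coordinates (a product of shears), or an identity link. Test edges, read edges and runs of labels are identity links.

Moves are undone by the inverse links in reverse order. Hence all nonidentity links, except the gate \(e\) itself, occur in inverse pairs with matching frames.

For \(y=O(\sigma^2)\), a frame at an end of a link is a diagonal affine map applied to \(y+O(\sigma^4)\). Its diagonal entries are \(O(1)\). All coordinates of the resulting state except the first are \(O(\sigma^2)\).

**3°. Comparing a link with a master copy.** Insert identity links so that the graph of links is bipartite and each of its vertices meets at most one nonidentity link. At each vertex \(w\) of this graph, insert a trap at scale \(\sigma\), centered at 0. The answer "no" continues the route. We count it as part of the following link or chain.

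Add a vertex \(h\). For each pair \(\{G,G^{-1}\}\) of nonidentity link maps, select \(G\) and add a vertex \(h_G\) with a trap at scale \(\sigma\). At \(h_G\), "yes" leads directly to \(h\), and "no" leads to \(h\) through a *master copy* of \(G\). These vertices are shared by all routes.

The answer "yes" at \(w\) leads to \(h_G\) if \(w\) begins a link \(G\) or ends a link \(G^{-1}\). Otherwise it leads to \(h\).

Reserve three disjoint groups of four coordinates, all different from coordinates 1 and 2. Two groups serve the two classes of vertices, and the third serves the vertices \(h_G\). Each trap uses a coordinate of its group that is not involved in the adjacent nonidentity map.

Every link \(f:u\to v\) now gives two paths from \(u\) to \(h\) with the same nominal map.

- The path \(p_1\) traverses \(f\) and answers "yes" at \(v\).
- The path \(p_2\) answers "yes" at \(u\).

If \(f\) carries \(G\), then \(p_2\) uses the master. If \(f\) carries \(G^{-1}\), then \(p_1\) uses it. In all other cases, a path that reaches some \(h_G\) answers "yes" there.

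Let \(Z_p\) be the error of such a path. Let \(\bar Z_p\) be obtained by applying \(S_{\sigma\mathbf e_j}\) for every trap coordinate \(j\) at which \(p\) answers "yes". The shifted points do follow \(p\). Put
\[
\Delta_f=\bar Z_{p_1}-\bar Z_{p_2}.
\]

The trap coordinates on a path are distinct, and its other maps do not involve them. So each \(S_{\sigma\mathbf e_j}\) has a negligible effect on all errors except that of its own trap.

Let \(o_w\) be the sum of these extrapolated trap errors along the all-"yes" path from \(w\) to \(h\). Let \(F_G\) be the error of the "no" path from \(h_G\), minus the extrapolated error of its "yes" path. Put \(F_{G^{-1}}=-(G^{-1})^*F_G\) and \(F_{\rm id}=0\).

If \(f\) carries \(G\) and has error \(E_f\), then up to negligible terms
\[
\bar Z_{p_1}=E_f+G^*o_v,\qquad\bar Z_{p_2}=o_u+F_G .
\]
If it carries \(G^{-1}\), they are \(E_f+(G^{-1})^*(o_v+F_G)\) and \(o_u\). For an identity link, they are \(E_f+o_v\) and \(o_u\). In all cases, with \(A\) the nominal map of \(f\),
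\[
E_f=o_u-A^*o_v+F_A+\Delta_f+\text{negligible}. \tag{3}
\]

Along a route, the terms \(o\) telescope between uses of the chains, and the terms \(F\) cancel in inverse pairs. The chains must remove what is left, namely
\[
\Delta=\sum P^*\Delta_f .
\]
This sum is over all visits of the route to links, and \(P\) is the frame of the visit.

**4°. Chains.** Expand each \(P^*\Delta_f\) into its signed shifted terms. Give each term its own *address* \(\alpha\), and expand it once more by \(S_\alpha\), applied before the pullback by \(P\).

For addresses, reserve four further blocks of \(20N\) coordinates. An address is supported in a block not involved in \(f\). Its first entry is \(\sigma\). Each other entry is \(\sigma\) times an integer below \(\sigma^{-1/2}\) whose base-4 digits are 0 or 1. There are at least \(cs^{-19/12}\) addresses, enough for all terms of all routes.

Since \(|\alpha|=O(\sigma^{1/2})\), the additional extrapolation has a negligible effect. We obtain \(O(1)\) *calls*, each with a sign \(\kappa\), a total shift \(z\) and a path \(p\), such that
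\[
\sum_{\rm calls}\kappa\,(T_zP)^*Z_p=\Delta+\text{negligible}. \tag{4}
\]

Chain \(\kappa\) executes the calls of sign \(\kappa\) in turn. A call consists of the following actions.

1. Apply \(T_zP\).
2. Enter a *mode trap* on coordinate 2, shared by all calls of this visit in both chains. It decides whether the chain was entered near 0 or near one of the points \(l\sigma^2\mathbf e_2\), \(l>0\). This is possible by the last paragraph of 2°, because \(z\) does not shift coordinate 2.
3. In the first case, go to \(u\). The shift makes the state follow \(p\) to \(h\). In particular, it never enters another chain.
4. In the second case, go to \(h\) through a *bypass*. This is a copy of the nominal map of \(p_1\) and \(p_2\), also shared by all calls of the visit.
5. At \(h\), read the address and return to the chain. Then undo the map of \(p\) and \(T_zP\).

To read the address, switches first find the block and the multiplier introduced by \(S_\alpha\). The base-4 digits are then read from the top down, with margins bounded below. Each move of a coordinate is undone afterwards.

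**5°. The cancellation.** Let \(Z^\kappa\) be the error of chain \(\kappa\), plus the terms \(o_{\rm exit}-o_{\rm entry}\) left by telescoping (3). Write
\[
Z^\kappa=R^\kappa+A_0^\kappa\ \text{ near }0,\qquad Z^\kappa=R^\kappa+A_1^\kappa\ \text{ near }l\sigma^2\mathbf e_2,\ l>0 .
\]
Here \(A_0^\kappa\) comes from actions 2 and 3, and \(A_1^\kappa\) comes from actions 2 and 4.

All other edges have the same frames in both modes. Their contribution \(R^\kappa\) is therefore a single field on the ball of radius \(c\sigma\), with \(|D^mR^\kappa|\le s^{-C}\sigma^{-m}\). The fields \(A_0^\kappa\) and \(A_1^\kappa\) satisfy the bounds of Lemma 3 near their respective centers.

By Lemma 3, all uses of the chains together contribute
\[
-\sum_\kappa\kappa\,(1-S_{\sigma^2\mathbf e_2})Z^\kappa+\text{negligible}.
\]
This sum has three parts.

- The terms \((1-S_{\sigma^2\mathbf e_2})R^\kappa\) are \(O(s^{-C}\sigma^r)\).
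- The errors of a mode trap or a bypass have derivatives at most \(s^{-C}\) in all the shift directions of that visit. The calls for \(p_1\) and those for \(p_2\) therefore extrapolate to the same field. They have opposite signs, so they cancel up to a negligible term.
- The errors of the paths \(p\) give \(-\Delta\), by (4).

Thus \(\Delta\) disappears. Up to a negligible term, the error of the route consists only of \(o_{\hat q}\), \(-o_{\hat q'}\), and the term \(F_G\) of the gate \(e\), each pulled back by its frame.

**6°. The encodings.** Replace these three fields by their Taylor polynomials of degree \(<2N\). Their \(m\)-th derivatives are at most \(s^{K-C}\sigma^{-m}\), so the change is negligible at distance \(O(s)\) from 0. Put
\[
D_q(x)=(\mathrm{id}-o_{\hat q})(sx).
\]
This removes the two endpoint terms. After rescaling, \(F_G\) becomes the required \(F_a\). The definition of \(F_{G^{-1}}\) makes opposite gates inverse to each other to first order.

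Every frame in the construction is a composition of at most two tame maps and two diagonal affine maps. Only the last factor can have large entries, and they are \(O(\sigma^{-2})\). Lemma 1, with \(\lambda=\sigma^2\), gives the assertion in \(C^0\).

In the coordinate \(y/s\), the \(r\)-th derivative of the route's error acquires the negligible factor \((s/\sigma^2)^r\). The polynomial corrections have degree \(<r\), so they add to this derivative only quadratic or negligible terms. On a fixed box,
\[
\|f\|_{C^r}=O\big(\|f\|_{C^0}+\|D^rf\|_{C^0}\big).
\]
This gives the assertion in \(C^r\). For a test edge, \(y/s\) is exactly the stretched coordinate. ∎

### 6.4. Second step: the common errors can be canceled

**Proposition 2.** *For suitable \(M\) and \(b\), the flows of any flowchart \(V\) of format V can be replaced by fixed sequences of \(O(1/s)\) gates of format W, so that every realization of the resulting flowchart with the properties in Proposition 1 runs an \(s^{2K-C}\)-realization of \(V\).*

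*Proof.* 1°. The first variation of \(\exp(s(X+E))\) with respect to \(E\) is \(\int_0^s\exp(tX)^*E\,dt\). Inverting its power series up to order \(s^N\), we can write
\[
\tilde G_a=\exp\big(s(X_a+E_a)\big)+O(s^{2K-C})
\]
in \(C^r\). The \(E_a\) are polynomial fields of degree \(<3N\), of size at most \(s^{K-C}\).

2°. We claim that there is a linear map \(E=(E_a)\mapsto Y(E)\) into polynomial fields with the following property. For each \(X\in\mathfrak W\), some rational Lie polynomial \(L_X\), all of whose monomials have degree \(>N\), satisfies
\[
L_X\big((X_a+E_a)_a\big)=X+[X,Y(E)]+O(|E|^2). \tag{5}
\]

Choose a rational basis \(E^1,\dots,E^m\) of the possible families \(E\). Let \(\mathfrak h\) be the subalgebra of \(\mathfrak W\ltimes\mathfrak W^m\) generated by the elements \((X_a;E_a^1,\dots,E_a^m)\), where \(\mathfrak W^m\) is abelian. It records the values and first variations of all Lie polynomials.

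By Lemma 2(a), \(\mathfrak h\) projects onto \(\mathfrak W\). The kernel is a submodule of \(\mathfrak W^m\), so by Lemma 2(b) it equals \(\mathfrak W\otimes H\) for a subspace \(H\subset\mathbb Q^m\). Modulo this kernel, \(\mathfrak h\) is the graph of a family of derivations, and these are inner.

Consequently there are fixed fields \(Y^i\) such that \(\mathfrak h\) contains \((X;[X,Y^1],\dots,[X,Y^m])\) for every \(X\). This is (5). The same description gives \([\mathfrak h,\mathfrak h]=\mathfrak h\), so we may use only monomials of degree \(>N\).

3°. Fix \(L_X\) for the finitely many fields of format V. Let \(M\) be at least twice their largest degree.

Regard \(\tau^m(X_a+E_a)\), for \(1\le m<M\), as a formal letter of weight \(m\). If \(N<k\le M/2\) and \(1\le j\le2N\), then \(jM/2\) is a sum of \(k\) such weights. Hence \(\pm s^{j/2}L_X\) is a rational combination of brackets of letters.

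A group commutator of flows reproduces a bracket up to terms of greater weight. By the Baker–Campbell–Hausdorff formula, these terms are again rational combinations of brackets, and we correct them in the same way. After finitely many corrections, we get a fixed product of flows of letters, with rational times, that equals
\[
\exp(\pm s^{j/2}L_X)+O(s^N)\quad\text{in }C^r .
\]

Let \(b\) be divisible by all denominators of these times. Each factor is then an integer power of \(\exp(s(X_a+E_a))\), with exponent \(O(1/s)\). This defines the sequence of gates. It moves the state by only \(O(\tau)\), so the state stays in the domains.

Up to \(O(|E|^2)\), the right side of (5) is the image of \(X\) under \(\mathrm{id}+Y(E)\). Use this map as the encoding at every vertex. The remaining errors are \(O(|E|^2)\), \(O(s^N)\), and \(O(1/s)\) errors of size \(s^{2K-C}\). ∎

### 6.5. Third step: a small flowchart can interpret a large one

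Say that an algorithm \(\pi\) *describes* flowcharts \(U(n)\) of format U if two conditions hold.

- Vertex names have at most \(C\log(1/s)\) bits.
- Given \(n\) in unary and a name, \(\pi\) computes in work space \(O(\log n)\) the instruction at that vertex, the names of its successors, and any requested base-\(b\) digit of an \(s^N\)-approximation to its time.

**Proposition 3.** *There is a flowchart \(V(n)\) of format V, with \(O(ns^{-1/2})\) edges and independent of \(\pi\), such that every \(s^{2K-C}\)-realization of it runs an \(s^{2K-C'}\)-realization of \(U(n^+)\). The encodings \(H_q\) are diagonal affine contractions.*

*Proof.* 1°. A coordinate with \(|x_i|\le2.1\) can carry a stack on top of its own value. To push a bit, apply \(x_i\mapsto e^{-2}x_i\pm1\). The result has absolute value in \([0.7,1.3]\). To pop, test the sign and apply the inverse map.

Two stacks, with end markers coded in binary, form a Turing tape. Reserve four disjoint pairs of coordinates for this purpose. A finite program can move the tape from one pair to another, restoring the values of the vacated pair.

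2°. To test \(x_i\), first bring it to position 1 by a quarter turn, which is a product of three shears. Apply the flow of \((x_1-x_1^3)\partial_1\) for an integer time \(\frac12\log(1/s)+O(1)\), long enough to bring all permitted values within \(s/2\) of \(\pm1\). Make the test of format V, and undo these moves.

This flow is smoothly conjugate, on each half-line, to a linear contraction by a factor of order \(s\). So its frames have the form required by Lemma 1. In the stretched coordinate, the whole flow is tame.

3°. The encoding \(H_q\) pushes onto the first pair a tape containing \(\pi\), \(n^+\) and the name \(q\). A fixed universal machine finds the instruction at \(q\). It moves the tape to a pair not involved in that instruction and performs the instruction. It then replaces \(q\) by its successor, erases the work space, and moves the tape back.

A flow is performed by writing its time as
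\[
\pm\sum_{j=1}^{2N}c_js^{j/2}+O(s^N),\qquad0\le c_j<s^{-1/2}.
\]
The machine computes one \(c_j\) at a time, and repeats the corresponding gate \(c_j\) times, using a counter on the tape.

4°. This program has \(O(1)\) instructions, each made of \(O(ns^{-1/2})\) gates. Its tape never has more than \(C\log(1/s)\) bits, so the stacks contract coordinates by factors no smaller than \(s^C\). One interpreted step takes \(s^{-1}n^{O(1)}\) edges. Its path depends only on the interpreted edge, and stays inside the domains. Lemma 1, with \(\lambda=1\), completes the proof. ∎

### 6.6. Proof of Theorem 1

**1°. The flowcharts.** Apply Proposition 2 to \(V(n)\). This gives \(W(n)\), with \(O(ns^{-3/2})\) edges. Apply Proposition 1 to obtain \(\hat W(n)\).

Let \(U(n)\) consist of \(\hat W(n)\) and a *main program*. The main program has one starting vertex for each state of the given Turing machine, and does the following.

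1. It performs \(n\) steps of the machine, keeping the work tape on two stacks. It follows every label by *rest*.
2. It applies \(sH_q\), where \(q\) is the starting vertex of \(U(n^+)\) for the current machine state.
3. It goes to the vertex of \(\hat W(n)\) at which the interpreter begins a step.

Action 2 writes the text of \(\pi\), but this causes no circularity. First define \(U(w,n)\) with an arbitrary string \(w\) in its place. Let \(\pi\) describe \(U(w,n)\), with \(w\) as an additional input. Then take for \(w\) the text of \(\pi\), and let the interpreter supply this input.

Such an algorithm exists. A vertex is specified by \(O(1)\) bits, an absolute number of counters below \(s^{-C}\), and possibly a partly read address. So its name has at most \(C\log(1/s)\) bits. Addresses can be assigned by writing the binary name of a term into their digits.

Successors and times require only arithmetic, base conversion, and logarithms of fixed rationals to polynomially many digits. All of these can be computed in logarithmic space, because iterated multiplication and division can (Hesse et al., 2002).

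**2°. The errors shrink.** By Propositions 1–3, every \(s^K\)-realization of \(U(n)\) runs an \(s^{2K-C}\)-realization of \(U(n^+)\). The parameter \(s^+\) of \(U(n^+)\) is at least \(s^{3/2}\). For \(K\ge2C\),
\[
s^{2K-C}\le(s^+)^K .
\]
Fix a large \(n_0\), put \(n_{j+1}=n_j^+\), and let \(s_j\) be the corresponding parameters. Every \(s_0^K\)-realization of \(U(n_0)\) thus determines an infinite sequence of *levels*. Level \(j\) is an \(s_j^K\)-realization of \(U(n_j)\), and it runs level \(j+1\).

**3°. The computation passes from level to level.** Call the execution of the main program at level \(j\) *phase \(j\)*. Let \(P_j\) be the nominal map that pushes the machine's tape, as it is at the start of this phase. We claim that the phase starts in a state \(P_jy_j\) with \(|y_j|_\infty<1\). Initially we allow any \(y_0\in(-1/2,1/2)^d\).

During phase \(j\), the tape has length at most \(Cn_j\). Lemma 1 shows that the phase follows its nominal path and ends at
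\[
s_jH_qP_{j+1}\big(y_j+O(s_j^{K-C})\big).
\]
The encoding of level \(j+1\) is obtained from \(s_jH_q\) by inserting polynomial maps of the form \(\mathrm{id}+O(s_j^{K-C})\). By the inverse function theorem, the final state is exactly the encoding of \(P_{j+1}y_{j+1}\), where
\[
|y_{j+1}-y_j|\le s_j^{K-C}.
\]
For large \(n_0\), the sum of these changes is below \(1/2\). This proves the claim.

Since running preserves input and output, level 0 prints the correct sequence. An edge of level \(j\) takes at most \(\prod_{i<j}s_i^{-C}=2^{O(n_j)}\) steps at level 0. This gives the time bound.

**4°. The smooth system.** Give each vertex of \(U(n_0)\) its own translate of \([-2,2]^d\). Place these cubes far apart, so that the first coordinate shows whether the vertex reads and which label it has.

On each edge domain, let \(F\) be the nominal map followed by translation to the next cube. At a read vertex, the input selects the edge. Extend \(F\) smoothly to a large cube \(Q\), with values in its interior.

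Outside the read cubes, only \(F(\cdot,0)\) is used. Hence every system \(s_0^K\)-close to \(F\) in \(C^r\) defines an \(s_0^K\)-realization of \(U(n_0)\). Take \(\Omega=P_0((-1/2,1/2)^d)\) in the starting cube. Q.E.D.

### 6.7. Proof of Theorem 2

Apply Theorem 1 to a universal machine, and extend \(F\) linearly to \(u\in[0,1]\). Networks with a smooth, bounded, nonconstant activation are dense in \(C^r\) on compact sets (Hornik, 1991). Choose one within half the tolerance of Theorem 1.

Let \(X\) exceed by 1 all absolute values of the inputs to its neurons. By the chain rule, for small \(\delta\), all its \(C^r\) implementations lie within the full tolerance.

By Theorem 2 of Kreinovich and Sirisaengtaksin (1993), \(J\) is within \(\varepsilon/2\) of a continuous function of finitely many samples, for all sufficiently small location errors. The samples range over a bounded set. So, for sufficiently fine rounding, a finite table of rational vectors gives \(J\) within \(\varepsilon\). The program contains this table. Q.E.D.

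### 6.8. Proof of Theorem 3

**1°. A machine whose output has no frequency.** Take a machine that never reads and prints at every step. It prints alternate blocks of zeros and ones, whose lengths grow so fast that every late block covers a whole phase. Add an unreachable machine state that issues *next*. Consider any realization in 6.6.

Count the edges of level \(j\) that run one edge of level \(j+1\). The three steps contribute factors \(s_j^{-1}n_j^{O(1)}\), \(O(s_j^{-1})\) and \(n_j^{O(1)}\) to the number of unlabeled edges. So there are at most \(s_j^{-3}\) of them. If the edge is labeled, there are also at least \(s_j^{-4}\) labeled edges, and their number is the same for all labels.

Let \(\Lambda_j\) be the number of labeled steps at level 0 in a labeled edge of level \(j\). Let \(\mu_j\) be the largest number of unlabeled steps in such an edge. Let \(\nu_j\) be the largest duration of an unlabeled edge of level \(j\). Then
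\[
\frac{\nu_{j+1}}{\Lambda_{j+1}}\le s_j\frac{\nu_j}{\Lambda_j},\qquad\frac{\mu_{j+1}}{\Lambda_{j+1}}\le\frac{\mu_j}{\Lambda_j}+s_j\frac{\nu_j}{\Lambda_j}.
\]
Since \(\nu_0=\Lambda_0=1\) and \(\mu_0=0\), we get \(\mu_j\le\Lambda_j\) and \(n_j\nu_j=o(\Lambda_j)\).

Phase \(j\) has \(O(n_j)\) edges. Its unlabeled edges, together with all earlier phases, therefore take time \(o(\Lambda_j)\).

At the end of a phase that prints only zeros, the fraction of all time spent in signal 0 is at least \(1/4-o(1)\). At the end of a phase that prints only ones, it is \(o(1)\). A continuous function equal to 1 on the cubes labeled 0, and to 0 on the other cubes, has divergent averages.

**2°. Small jumps.** The orbit never signals *next*. However, at the end of phase \(j\), the encodings of all vertices of level \(j+1\) lie in one ball of radius \(O(s_j)\), at one vertex of level \(j\). All lower encodings are contractions. A jump of size \(O(s_j)\) can therefore put the machine in its unreachable state, after which the orbit signals *next*.

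**3°. Passing to a diffeomorphism.** Let the manifold have dimension \(d+1\). The edge domains \(Q_e\) are disjoint boxes, and near each of them \(F\) is an orientation-preserving embedding. Choose distinct numbers \(z_e\in(-1,1)\) and a small \(\lambda>0\). Near \(Q_e\times[-2,2]\), put
\[
f_0(x,z)=\big(F(x),\,z_e+\lambda z\big).
\]
This embeds finitely many disjoint boxes, preserving orientation. By the disc theorem (Palais, 1960), it extends to a compactly supported diffeomorphism of \(\mathbb R^{d+1}\). Through a chart, it extends to the manifold.

**4°. Nearby diffeomorphisms project to nearby systems.** Let \(f=(f_1,f_2)\) be \(C^{r+1}\)-close to \(f_0\). Fix a cutoff \(\chi\) equal to 1 near the boxes and supported where the formula for \(f_0\) holds. Solve
\[
v=\chi\,\big(\partial_xf_1-(v\circ f)\,\partial_xf_2\big)^{-1}\big((v\circ f)\,\partial_zf_2-\partial_zf_1\big)
\]
for a function \(v(x,z)\in\mathbb R^d\).

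For \(f=f_0\), the right side is \(\chi\lambda(DF)^{-1}(v\circ f_0)\), a linear operator of norm \(O(\lambda)\) on \(C^r\). So, for small \(\lambda\) and nearby \(f\), the right side is a contraction of the unit ball of \(C^r\). Its fixed point tends to 0 as \(f\to f_0\).

Where \(\chi=1\), the equation says that \(f\) preserves the direction field \((v,1)\). Let \(\Pi\) project along its integral curves onto \(z=0\). Then \(\Pi\) is \(C^r\)-close to \((x,z)\mapsto x\). Over the boxes, for \(|z|\le2\),
\[
\Pi\circ f=\tilde F\circ\Pi,\qquad\tilde F(x)=\Pi(f(x,0)).
\]
The map \(\tilde F\) is \(C^r\)-close to \(F\) on the boxes. It is therefore a realization to which 1° and 2° apply. Along the corresponding orbits of \(f\), the coordinate \(z\) stays in \((-2,2)\).

For \(\Omega\), take the product of \((-1,1)\) with a ball compactly contained in the initial set of Theorem 1. For \(\Omega'\), take the product of \((-2,2)\) with a small neighborhood of the cubes labeled *next*. Both conclusions now hold for all \(f\) in a \(C^{r+1}\)-neighborhood of \(f_0\). Q.E.D.

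## 7. CONCLUSIONS

Kreinovich and Sirisaengtaksin proved that every desired precision can be reached with sufficiently good hardware. We have shown that, with feedback and smooth fixed errors, one level of hardware quality suffices for all precisions and all tasks.

The mechanism is autonomous. It gives open sets of diffeomorphisms with open sets of historic orbits, so convergence of time averages almost everywhere is not a dense property in high dimension and high smoothness.

These are existence results. The dimension and the smoothness are large, the tolerance is very small, and the simulation is exponentially slow. We do not know the least dimension or the least smoothness for which they hold.
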